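\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\roman{enumi})}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\Dd}{\mathscr{D}}
\newcommand{\ind}{\mathbf{1}}
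\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Maximum principles without $L_2$-conditions]{Maximum principles for arbitrary semi-martingales without $L_2$-conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a maximum principle under partial information for equations driven by arbitrary semi-martingales. The control set is convex with non-empty interior. The only moment assumption is that the performance functional is finite and can be differentiated under the expectation. For a real valued state we show that the adjoint process and the derivative of the Hamiltonian then exist automatically. The conditional expectation of this derivative, wherever it is defined, is the gradient of the performance functional. This removes the $L_2$-conditions and the absolute continuity of the noise characteristics from the maximum principle of Sjursen.

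The same statement is false for states of dimension two, and we prove two substitutes for vector valued states. As an application we treat constrained portfolio optimization with arbitrary default times.
\end{abstract}

\maketitle

\section{Introduction}

A maximum principle expresses the derivative of a performance functional through an adjoint process. The adjoint is usually obtained from a backward stochastic differential equation (BSDE) or from a duality formula of Malliavin type, and in both cases one works in $L_2$. The derivative itself involves only first moments. We show that for a real valued state first moments are enough, whatever the noise.

We study the maximization of
\begin{equation}\label{eq:J}
J(u)=\E\Big[\int_0^T f_t(u_t,X_t)\,dt+g(X_T)\Big],
\end{equation}
where the state process solves
\begin{equation}\label{eq:X}
X_t=X_0+\int_0^t b_s(u_s,X_{s-})\cdot dV_s+\int_0^t\!\!\int_\Zz \phi_s(z,u_s,X_{s-})\,\mu(ds,dz).
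\end{equation}
Here $V$ is any finite dimensional semi-martingale and $\mu$ is a martingale random field, both with respect to a filtration $\GG$. All coefficients may be random. The control $u$ takes values in a convex set $\UU\subseteq\RR^n$ and is predictable for a smaller filtration $\FF\subseteq\GG$.

Our starting point is the maximum principle of Sjursen \cite{Sjursen}. There $V_t=t$, the conditional variance of $\mu$ is absolutely continuous in time, the state is real valued and $\UU$ is open. Under a list of $L_2$-conditions on the coefficients, the rewards, the first variation and the adjoint, a control is a critical point of $J$ if and only if
\begin{equation}\label{eq:old}
\E\Big[\frac{\partial\mathcal H_t}{\partial u}\,\Big|\,\Ff_t\Big]=0,\qquad dt\times d\PP\text{-a.e.},
\end{equation}
where $\mathcal H$ is the Hamiltonian. The $L_2$-conditions replace the Malliavin differentiability needed in \cite{MOZ}, and they are what makes the non-anticipating derivative $\Dd$ of \cite{DiNunno,DiNunnoEide} applicable. See also \cite{BO} for the partial information problem.

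Later work has widened the class of systems while staying within square integrable theory. Hida--Malliavin calculus is used in \cite{AO}, Volterra equations with time-changed L\'evy noise are treated in \cite{DG}, and continuous martingales with a spatial parameter in \cite{SW}. For non-convex control sets there is the principle of Peng \cite{Peng}, recently extended to controlled jumps by Ma, Meng and Tang \cite{MMT}. The last paper assumes full information, Brownian and Poisson noise, and bounded derivatives of the coefficients. We do not consider non-convex control sets.

\medskip

We keep a single hypothesis of \cite{Sjursen}, namely that $J$ can be differentiated under the expectation (Assumption \ref{ass:A}). For a real valued state, Theorem \ref{thm:main} then gives the following.
\begin{itemize}
\item The adjoint process exists wherever the control has an effect on the state, and the derivative of the Hamiltonian exists.
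\item At a critical point, \eqref{eq:old} holds wherever the conditional expectation is defined. If it is defined almost everywhere, then \eqref{eq:old} is also sufficient for a critical point. This proviso is implicit in the statement \eqref{eq:old}, and it holds automatically when $\FF=\GG$.
\item The noise $V$ may have no finite moments, it may jump at predictable times, and it may run on a singular random clock. The measure $dt\times d\PP$ is then replaced by that clock. The set $\UU$ need not be open.
\end{itemize}

The difficulty comes from partial information. Local martingales cannot be removed by stopping, because a perturbation stopped at a $\GG$-stopping time is no longer $\FF$-predictable. Moreover, a local martingale may acquire a drift when it is projected on a smaller filtration \cite{FP}. We perturb instead by \emph{deterministic} signs on a fine grid. Khintchine's inequality then gives a weighted first moment of the square root of the quadratic variation. The use of signs to control a square function is classical, see \cite{Burkholder,Yor}. We show that this moment is sufficient for a duality formula in $L_1$ (Theorem \ref{thm:dual}).

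The restriction to a real valued state cannot be removed. Example \ref{ex:two} is a linear problem in dimension two, with bounded adjoint, for which \eqref{eq:old} is neither necessary nor sufficient. Theorem \ref{thm:vector} gives two results valid in every dimension. The first assumes that the adjoint exists and that $\GG$-predictable perturbations are integrable. The second is a principal value form of \eqref{eq:old}, which adds to Assumption \ref{ass:A} only that $\partial f/\partial x$ has integrable paths.

\medskip

Section \ref{sec:noise} contains the duality formula and Section \ref{sec:problem} sets up the problem. The maximum principle is proved in Section \ref{sec:mp}. Vector valued states are discussed in Section \ref{sec:vector}, and Section \ref{sec:default} applies the result to default risk.

\section{The noise and the duality formula}\label{sec:noise}

Let $(\Omega,\Gg,\PP)$ be a complete probability space with a filtration $\GG=\{\Gg_t,\,t\in[0,T]\}$ satisfying the usual conditions. All notions refer to $\GG$ unless another filtration is named. We write $\Pp$ for the predictable $\sigma$-algebra on $\Omega\times(0,T]$. Processes are constant after $T$, and times larger than $T$ are read as $\infty$. Our references for stochastic calculus are \cite{DM,JS,Protter}.

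We write $\alpha\bullet S$ for the stochastic integral, summed over the coordinates if $\alpha$ and $S$ are vectors. We put $S^*_t=\sup_{s\le t}|S_s|$, and $S^\tau$, $S^{\tau-}$ denote $S$ stopped at $\tau$ and just before $\tau$. For semi-martingales $a$ and $S$, with $S_{0-}=S_0=0$, define
\[
a\diamond S:=a_-\bullet S+[a,S].
\]
If $a'$ is another semi-martingale and $\alpha$ is bounded and predictable, integration by parts gives
\begin{equation}\label{eq:rules}
\begin{gathered}
aS=S_-\bullet a+a\diamond S,\\
a\diamond(a'\diamond S)=(aa')\diamond S,\qquad
a\diamond(\alpha\bullet S)=\alpha\bullet(a\diamond S).
\end{gathered}
\end{equation}
Also $\Delta(a\diamond S)=a\,\Delta S$, and $\ind_{[\rho,\sigma)}\diamond S=S^{\sigma-}-S^{\rho-}$ for stopping times $\rho\le\sigma$.

We use three standard facts without further comment.
\begin{itemize}
\item A stochastic integral is constant on any interval where the integrator is constant.
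\item An adapted process is a semi-martingale if it agrees with a semi-martingale on each event of a countable cover of $\Omega$.
\item A semi-martingale of class (D) is special, and a local martingale of class (D) is a martingale.
\end{itemize}

\medskip

A \emph{clock} for $S$ is a finite measure $m$ on $\Pp$, not charging evanescent sets, such that $m(D)=0$ implies $\ind_D\bullet S=0$. Every semi-martingale has a clock: take $\PP\otimes dA$, where $A$ is a bounded predictable increasing process with respect to which the characteristics are absolutely continuous \cite[II.2.9]{JS}. A clock for $S$ is also a clock for $\alpha\bullet S$ and $a\diamond S$.

Let $\mathcal H^1$ be the space of sums of a martingale with integrable supremum and an adapted process of integrable variation.

\begin{definition}
A semi-martingale $S$ with clock $m$ has \emph{drift rate} $h$ if $h$ is predictable and $\Omega\times(0,T]$ is a countable union of predictable sets $D_i$ such that $\ind_{D_i}\bullet S\in\mathcal H^1$ and
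\[
\E\big[(\ind_D\bullet S)_T\big]=\int_D h\,dm\qquad\text{for all predictable }D\subseteq D_i .
\]
\end{definition}

This is $\sigma$-localization in the sense of \cite{Kallsen}. By the Radon--Nikodym theorem, a drift rate exists as soon as $\ind_{D_i}\bullet S$ is special for each set of a countable predictable cover. It is unique $m$-a.e.\ and linear in $S$, and $\alpha\bullet S$ has drift rate $\alpha h$. If $S$ is special with compensator $A$, the expected variation of $A$ equals $\int|h|\,dm$. When this is finite, $\E[A_T]=\int h\,dm$.

\medskip

To treat running and terminal rewards together, put
\[
\pi(ds)=ds+\delta_T(ds),\qquad \LL=L_1(\PP\otimes\pi),\qquad
\av{\zeta}=\E\int_{[0,T]}\zeta_s\,\pi(ds).
\]
For $\zeta\in\LL$, not necessarily adapted, let $q^\zeta$ be the c\`adl\`ag version of
\[
q^\zeta_t=\E\Big[\int_{[t,T]}\zeta_s\,\pi(ds)\,\Big|\,\Gg_t\Big].
\]
If $\tilde\zeta$ is the optional projection of $\zeta$, then $q^\zeta+\int_0^\cdot\tilde\zeta_s\,ds$ is a martingale.

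The Kunita--Watanabe decomposition, which defines $\Dd$, need not exist outside $L_2$ \cite{AS}. The next theorem takes the place of the duality formula for $\Dd$. It makes no assumption on $S^*$ or on the drift of $S$ alone.

\begin{theorem}\label{thm:dual}
Let $S$ be a real semi-martingale with $S_0=0$, and let $\zeta$ be a real process such that $\zeta$, $\zeta S$ and $\zeta[S]^{1/2}$ belong to $\LL$. Then $q^\zeta\diamond S$ is special. If its compensator $A$ has integrable variation, then
\[
\av{\zeta S}=\E[A_T].
\]
\end{theorem}

We need an inequality of L\'epingle \cite{Lepingle}, see also \cite[Chapter VII]{DM}. It states that a semi-martingale $S$ with $\E[S]_T^{1/2}<\infty$ is special, and that its local martingale part $N$ satisfies $\E[N]_T^{1/2}\le C\,\E[S]_T^{1/2}$.

\begin{proof}
\emph{Step 1: a decomposition of $S$ suited to the weight.}
On $\Omega\times[0,T]$ put $\theta(\omega,s)=s$. Let $\QQ$ be the probability measure whose density with respect to $\PP\otimes\pi$ is proportional to $|\zeta|+(1+[S]_T^{1/2})^{-1}$. It is equivalent to $\PP\otimes\pi$, and $\E_\QQ[S]_\theta^{1/2}<\infty$. Let $\bar\GG$ be the smallest filtration with the usual conditions that contains $\GG$ and makes $\theta$ a stopping time.

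Under the normalized product measure $\theta$ is independent of $\Gg$, so $S$ remains a semi-martingale if $\theta$ is revealed at time $0$. By the theorems of Girsanov and Stricker, $S^\theta$ is a $(\bar\GG,\QQ)$-semi-martingale. Brackets, and integrals of bounded $\GG$-predictable processes, are unaffected by these changes. L\'epingle's inequality shows that the canonical decomposition $S^\theta=\bar N+\bar B$ exists and that $\E_\QQ[\bar N]_T^{1/2}<\infty$.

Every $\bar\GG$-predictable process agrees on $[0,\theta]$ with a $\GG$-predictable one \cite[Section VI.3]{Protter}. Let $B$ correspond to $\bar B$ in this way. Since $\pi$ has an atom at $T$, the paths of $B$ are $\PP$-a.s.\ c\`adl\`ag and of finite variation on all of $[0,T]$. Put $N=S-B$, so that $N^\theta=\bar N$. For bounded $\GG$-predictable $\alpha$, Davis' inequality under $\QQ$ gives
\begin{equation}\label{eq:davis}
\av{|\zeta|\,(\alpha\bullet N)^*}\le C\,\E_\QQ\big[(\alpha^2\bullet[N])_\theta^{1/2}\big]<\infty .
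\end{equation}
Hence $\alpha\mapsto\av{\zeta\,(\alpha\bullet N)}$ is continuous under bounded pointwise convergence. Also $\zeta B=\zeta S-\zeta N\in\LL$.

\emph{Step 2: the localized formula.}
Since $B$ is predictable, there are stopping times $\tau_i\uparrow T$, with $\PP(\tau_i=T)\to1$, such that the variation of $B$ on $[0,\tau_i]$ is bounded. Let $\alpha$ be bounded, predictable and zero after $\tau_i$, and put $U=\alpha\bullet S$. By \eqref{eq:davis}, $\zeta U^*\in\LL$. By \eqref{eq:rules},
\[
\Pi:=q^\zeta U+\int_0^\cdot\tilde\zeta_sU_s\,ds
=\alpha\bullet(q^\zeta\diamond S)+U_-\bullet\Big(q^\zeta+\int_0^\cdot\tilde\zeta_s\,ds\Big),
\]
and the last term is a local martingale. For every stopping time $\tau\le T$,
\[
|q^\zeta_\tau U_\tau|\le\E\Big[\int|\zeta|U^*\,d\pi\,\Big|\,\Gg_\tau\Big],
\]
so $\Pi$ is of class (D). Taking $\alpha=\ind_{(0,\tau_i]}$, we see that $q^\zeta\diamond S$ is special.

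Suppose now that $A$ has integrable variation. Then $\Pi-\alpha\bullet A$ is a local martingale of class (D). Since $\E[\Pi_T]=\av{\zeta U}$, we get
\begin{equation}\label{eq:local}
\av{\zeta\,(\alpha\bullet N)}+\av{\zeta\,(\alpha\bullet B)}=\E[(\alpha\bullet A)_T].
\end{equation}

\emph{Step 3: removing the localization.}
We have no bound on $\zeta B^*$, so we truncate $B$ in space before letting $i\to\infty$. Put
\[
\psi_K(x)=K\tanh(x/K),\qquad \chi^K=\int_0^1\psi_K'(B_-+y\,\Delta B)\,dy .
\]
The process $\chi^K$ is predictable, takes values in $[0,1]$ and tends to $1$ as $K\to\infty$. Moreover $\chi^K\bullet B=\psi_K(B)$. Apply \eqref{eq:local} with $\alpha=\chi^K\ind_{(0,\tau_i]}$ and let $i\to\infty$. Since $|\psi_K|\le K$,
\[
\av{\zeta\,(\chi^K\bullet N)}+\av{\zeta\,\psi_K(B)}=\E[(\chi^K\bullet A)_T].
\]
Let $K\to\infty$, using $|\psi_K(B)|\le|B|$ and $\zeta B\in\LL$.
\end{proof}

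\section{Optimization problem}\label{sec:problem}

Until Section \ref{sec:vector} the state is real valued. In \eqref{eq:X}, $b$ and $\phi$ are predictable and $\mu$ is a martingale random field in the sense of \cite{DiNunnoEide}. Its integrals are locally square integrable martingales, and we assume nothing about its conditional variance measure. The rewards $f$ and $g$ are measurable and need not be adapted. The functions $b,\phi,f,g$ are continuously differentiable in $(u,x)$.

Let $\FF\subseteq\GG$ be a filtration, with predictable $\sigma$-algebra $\Pp^\FF$. A control is \emph{admissible} if it is $\FF$-predictable with values in $\UU$, equation \eqref{eq:X} has a unique solution, and the two terms in \eqref{eq:J} are absolutely integrable.

Fix an admissible control $\hat u$ with state $\hat X$. Partial derivatives are denoted by subscripts and evaluated at $(\hat u_t,\hat X_{t-})$. We suppose that the integrals
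\[
M=\int_0^\cdot b_x\cdot dV+\int_0^\cdot\!\!\int_\Zz\phi_x\,d\mu,\qquad
Z=\int_0^\cdot b_u\cdot dV+\int_0^\cdot\!\!\int_\Zz\phi_u\,d\mu
\]
exist. Thus $M$ is a real and $Z$ an $\RR^n$-valued semi-martingale. We fix a measure $m$ that is a clock for $Z$ and for the process $t$. In the setting of \cite{Sjursen} one may take $m=dt\times d\PP$.

For bounded predictable $\beta$ in $\RR^n$, let $Y^\beta$ be the solution of
\begin{equation}\label{eq:Y}
Y^\beta=Y^\beta_-\bullet M+\beta\bullet Z .
\end{equation}
Put $\ell_s=f_x$ and $c_s=f_u$ for $s<T$, and $\ell_T=g'(\hat X_T)$, $c_T=0$. Define
\[
L^\beta_s=\ell_sY^\beta_s+c_s\cdot\beta_s .
\]

We consider two classes $\Bb$ of bounded $\FF$-predictable perturbations.
\begin{itemize}
\item[(T)] $\UU$ is open and convex, and $\Bb$ consists of those $\beta$ with $\hat u\pm\beta\in\UU$.
\item[(O)] $\UU$ is convex with non-empty interior, and $\Bb$ consists of those $\beta$ with $\hat u+\beta\in\UU$.
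\end{itemize}
In both cases the linear span $\Bb'$ of $\Bb$ is stable under multiplication by bounded $\FF$-predictable scalars. It also contains $re_1,\dots,re_n$ for an $\FF$-predictable process $r$ with $0<r\le1$. In case (T) take $r=\frac12\min\{1,\operatorname{dist}(\hat u,\UU^c)\}$. In case (O) take $r=(1+|\hat u|)^{-1}$, and subtract two perturbations of the form $r(v-\hat u)$, $v\in\UU$.

\begin{assumption}\label{ass:A}
For every $\beta\in\Bb$, the control $\hat u+y\beta$ is admissible for small $y\ge0$, we have $L^\beta\in\LL$, and
\[
J'(\beta):=\lim_{y\downarrow0}\frac{J(\hat u+y\beta)-J(\hat u)}{y}=\av{L^\beta}.
\]
\end{assumption}

This is what conditions A1)--A3) of \cite{Sjursen} provide at the start of the proof given there. In case (T) the derivative is two-sided, and $\hat u$ is called a \emph{critical point} if $J'(\beta)=0$ for all $\beta\in\Bb$.

\medskip

The first variation process is
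\[
G_s(t)=\exp\Big\{M_s-M_t-\tfrac12\big([M]^c_s-[M]^c_t\big)\Big\}
\prod_{t<v\le s}(1+\Delta M_v)e^{-\Delta M_v},\qquad s\ge t.
\]
We define the adjoint process by the classical conditional expectation, see e.g.\ \cite{Kushner}. Let $\bar p$ and $p$ be the optional projections of
\begin{equation}\label{eq:p}
\int_{[t,T]}|\ell_sG_s(t)|\,\pi(ds)\qquad\text{and}\qquad\int_{[t,T]}\ell_sG_s(t)\,\pi(ds),
\end{equation}
with $p=0$ where $\bar p=\infty$.

If $p$ is a semi-martingale, the derivative of the Hamiltonian will be the drift rate of $p\diamond Z$ plus the contribution of $f_u$. In general $\bar p$ may be infinite while the control has no effect, and $p$ may be unbounded just after the control starts to act. We therefore give a definition that avoids these times.

Put $\sigma_0=0$ and, for $j\ge1$,
\[
\rho_j=\inf\{t\ge\sigma_{j-1}:Z_t\ne Z_{\sigma_{j-1}-}\},\qquad
\sigma_j=\inf\{t>\rho_j:\Delta M_t=-1\}.
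\]
On each path only finitely many of these stopping times are finite. We call $[\rho_j,\sigma_j)$ an \emph{active period}. The process $Z$ moves only during active periods:
\begin{equation}\label{eq:active}
Z=\sum_j\ind_{[\rho_j,\sigma_j)}\diamond Z .
\end{equation}
Let $\tau_j^k$ be the minimum of $\sigma_j$ and the first multiple of $2^{-k}T$ strictly after $\rho_j$. The predictable sets
\[
E_k=\big(\Omega\times(0,T]\big)\setminus\bigcup_j(\rho_j,\tau^k_j]
\]
increase to $\Omega\times(0,T]$. Define
\begin{equation}\label{eq:H}
\begin{gathered}
\Xi=\sum_jp_{\rho_j}\Delta Z_{\rho_j}\ind_{[\rho_j,T]},\\
H^k=\ind_{E_k}\bullet\Xi+\sum_j\ind_{(\tau_j^k,\sigma_j]}\bullet\Big(\big(p\ind_{[\tau_j^k,\sigma_j)}\big)\diamond Z\Big).
\end{gathered}
\end{equation}
Lemma \ref{lem:adjoint} shows that $H^k$ is well defined. We have $\ind_{E_k}\bullet H^{k+1}=H^k$. If $p$ is a semi-martingale, then $H^k=\ind_{E_k}\bullet(p\diamond Z)$ by \eqref{eq:active}.

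\begin{definition}\label{def:h}
The \emph{derivative of the Hamiltonian} is $h=h^f+h^Z$. Here $h^Z$ equals the drift rate of $H^k$ on $E_k$, for every $k$. The process $h^f$ is the density with respect to $m$ of $D\mapsto\av{\ind_Dc}$, taken on each of the sets $\{r>1/i\}$.
\end{definition}

Write $\E_m$ for conditional expectation under the normalized measure $m$, and put
\[
\Gamma=\big\{\E_m[\,|h|\mid\Pp^\FF]<\infty\big\},\qquad
h^\FF=\E_m[h\mid\Pp^\FF]\ \text{ on }\Gamma,\qquad h^\FF=0\ \text{ off }\Gamma.
\]

\begin{remark}
Suppose that $V_t=t$, that $\mu$ has conditional variance $\lambda_t(dz)\,dt$, and that $m=dt\times d\PP$. If $p$ is special with square integrable martingale part $N$, and $\kappa=\Dd N_T$, then
\[
h_t=\E[f_u\mid\Gg_t]+p_{t-}b_u+\int_\Zz\kappa_t(z)\,\phi_u(z)\,\lambda_t(dz).
\]
This is the usual $\partial\mathcal H_t/\partial u$. Moreover $h^\FF_t=\E[h_t\mid\Ff_t]$ a.e.\ on $\Gamma$, so $h^\FF=0$ is condition \eqref{eq:old}.
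\end{remark}

\section{Maximum principle}\label{sec:mp}

\begin{theorem}\label{thm:main}
Let the state be real valued and let Assumption \ref{ass:A} hold.
\begin{enumerate}
\item Almost surely, $\bar p$ is finite on each $(\rho_j,\sigma_j)$, and at $\rho_j$ if $\Delta Z_{\rho_j}\neq0$. The derivative $h$ of the Hamiltonian exists.
\item If $\beta\in\Bb$ vanishes outside $\Gamma$, then $\beta\cdot h^\FF\in L_1(m)$ and
\[
J'(\beta)=\int\beta\cdot h^\FF\,dm .
\]
\item In case \textup{(T)}, if $\hat u$ is a critical point, then
\[
h^\FF=0\qquad m\text{-a.e.\ on }\Gamma .
\]
In case \textup{(O)}, if $J'(\beta)\le0$ for all $\beta\in\Bb$, then
\[
h^\FF\cdot(v-\hat u)\le0\quad\text{for all }v\in\UU,\qquad m\text{-a.e.\ on }\Gamma .
\]
If $m(\Gamma^c)=0$, both converses hold. This is always so when $\FF=\GG$.
\end{enumerate}
\end{theorem}

We first solve \eqref{eq:Y}. Fix $\beta\in\Bb'$ and put
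\[
G^j=G(\rho_j)\ind_{[\rho_j,T]},\qquad
\gamma^j=\ind_{[\rho_j,\sigma_j)}/G^j,\qquad
S^j=\gamma^j\diamond(\beta\bullet Z).
\]
The process $G^j$ is non-zero exactly on $[\rho_j,\sigma_j)$, and its left limits are non-zero on $(\rho_j,\sigma_j]$. So $\gamma^j$, taken to be zero outside the active period, is a semi-martingale. The process $S^j$ vanishes before $\rho_j$, and $S^j_{\rho_j}=\beta_{\rho_j}\cdot\Delta Z_{\rho_j}$. For bounded predictable $\alpha$,
\begin{equation}\label{eq:voc}
Y^{\alpha\beta}=\sum_jG^j\,(\alpha\bullet S^j).
\end{equation}
Indeed, by \eqref{eq:rules} the $j$th term $U^j$ satisfies
\[
U^j=U^j_-\bullet M+\ind_{[\rho_j,\sigma_j)}\diamond(\alpha\beta\bullet Z).
\]
By \eqref{eq:active} the sum solves \eqref{eq:Y} with $\alpha\beta$ in place of $\beta$. Note that the terms in \eqref{eq:voc} have disjoint supports.

\begin{lemma}\label{lem:ui}
Let $\beta\in\Bb'$.
\begin{enumerate}
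\item The family of all $L^{\alpha\beta}$, with $\alpha$ $\FF$-predictable and $|\alpha|\le1$, is uniformly integrable in $\LL$. If such $\alpha_i$ converge pointwise to $\alpha$, then $L^{\alpha_i\beta}\to L^{\alpha\beta}$ in $\LL$.
\item The processes $c\cdot\beta$, $\ell Y^\beta$ and $\sum_j|\ell G^j|\,[S^j]^{1/2}$ belong to $\LL$.
\item As $k\to\infty$,
\[
W^k:=\sum_j\ell G^j\,(S^j)^{\tau_j^k}\longrightarrow W:=\sum_j\ell G^j\,\beta_{\rho_j}\cdot\Delta Z_{\rho_j}\qquad\text{in }\LL .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
i) By Assumption \ref{ass:A}, $\alpha\mapsto L^{\alpha\beta}$ maps the Banach space of bounded $\FF$-predictable processes linearly into $\LL$. By \eqref{eq:voc} and dominated convergence for stochastic integrals, bounded pointwise convergence of $\alpha_i$ implies convergence of $L^{\alpha_i\beta}$ in measure. So the map has a closed graph and is bounded.

Its domain is isometric to a space $C(K)$ with $K$ compact. Every bounded operator from such a space into an $L_1$-space is weakly compact \cite[VI.7.6]{DS}. By the Dunford--Pettis theorem the image of the unit ball is uniformly integrable. The second claim follows from Vitali's theorem.

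ii) Let $t_i=i2^{-k}T$ and $I_i=(t_{i-1},t_i]$ for $1\le i\le 2^k$. For signs $\epsilon_i$ put $\alpha^\epsilon=\sum_i\epsilon_i\ind_{I_i}$. This process is deterministic, hence $\FF$-predictable. Khintchine's inequality gives
\[
\Sigma_k:=\Big(\sum_i\big(L^{\ind_{I_i}\beta}\big)^2\Big)^{1/2}\le C\,\operatorname{Ave}_\epsilon\big|L^{\alpha^\epsilon\beta}\big|,
\]
where the average is over all choices of signs. So $(\Sigma_k)$ is uniformly integrable by i). By \eqref{eq:voc},
\[
L^{\ind_{I_i}\beta}_s=\sum_j\ell_sG^j_s\big(S^j_{t_i\wedge s}-S^j_{t_{i-1}\wedge s}\big)+c_s\cdot\beta_s\,\ind_{I_i}(s).
\]
Square this and sum over $i$. The sums of squared increments of $S^j$ tend to $[S^j]$ uniformly in probability. The cross term tends to $2\sum_j\ell_sG^j_s\,\Delta S^j_s\,c_s\cdot\beta_s$, which vanishes $\pi$-a.e.\ because $c_T=0$. Therefore
\[
\Sigma_k^2\longrightarrow\sum_j(\ell G^j)^2[S^j]+(c\cdot\beta)^2\qquad\text{in measure}.
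\]
Fatou's lemma gives the first and third claims, and $\ell Y^\beta=L^\beta-c\cdot\beta$.

iii) Since $S^j$ vanishes before $\rho_j$, for $s\in[\rho_j,\sigma_j)$ the value $S^j_{s\wedge\tau^k_j}$ is a sum of at most two increments $S^j_{t_i\wedge s}-S^j_{t_{i-1}\wedge s}$. Hence $|W^k|\le2(\Sigma_k+|c\cdot\beta|)$, and $(W^k)$ is uniformly integrable. Finally $W^k\to W$ pointwise, by right-continuity.
\end{proof}

\begin{lemma}\label{lem:adjoint}
\begin{enumerate}
\item $\bar p_{\rho_j}<\infty$ a.s.\ on $\{\Delta Z_{\rho_j}\ne0\}$. The process $\Xi$ has a drift rate $h^\Xi$. For $\beta\in\Bb'$ we have $\beta\cdot h^\Xi\in L_1(m)$ and
\[
\av{W}=\int\beta\cdot h^\Xi\,dm .
\]
\item $\bar p$ is finite on $[\tau^k_j,\sigma_j)$, and $p\ind_{[\tau_j^k,\sigma_j)}$ is a semi-martingale.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Conditioning on $\Gg_{\rho_j}$ gives
\[
\sum_j\E\big[\bar p_{\rho_j}|\beta_{\rho_j}\cdot\Delta Z_{\rho_j}|\,\ind_{\{\rho_j\le T\}}\big]=\av{|W|}<\infty .
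\]
So $\beta\bullet\Xi$ has integrable variation, and its terminal value has mean $\av W$. The choices $\beta=re_1,\dots,re_n$ give the finiteness of $\bar p_{\rho_j}$ and the existence of $h^\Xi$.

ii) We first show, for fixed $t\in[0,T]$, that $\bar p_t<\infty$ a.s.\ on the event $F=\{\rho_j<t<\sigma_j\}$. Let $\beta=re_i$ and let $t'<t$ be rational. On $F$, formula \eqref{eq:voc} gives
\[
Y_s^{\ind_{(0,t']}\beta}=G_s(t)\,G^j_t\,S^j_{t'},\qquad s\ge t.
\]
By Lemma \ref{lem:ui} ii), $\E[\ind_F\,\bar p_t\,|G^j_tS^j_{t'}|]<\infty$. So on $F\cap\{\bar p_t=\infty\}$ the process $S^j$ vanishes on $[0,t)$. The same is then true of
\[
G^j\diamond S^j=r\bullet\big(\ind_{[\rho_j,\sigma_j)}\diamond Z^i\big),
\]
and of $\ind_{[\rho_j,\sigma_j)}\diamond Z^i$, since $r>0$. This holds for every $i$. Thus $Z=Z_{\rho_j-}$ on $[\rho_j,t)$, which contradicts the definition of $\rho_j$. Hence $F\cap\{\bar p_t=\infty\}$ is null.

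Now write $\tau=\tau^k_j$. On $\{\tau<\sigma_j\}$ the time $\tau$ is a grid point in $(\rho_j,\sigma_j)$, so $\bar p_\tau<\infty$. For integers $a\ge1$ put
\begin{equation}\label{eq:zeta}
F_a=\{\tau<\sigma_j,\ a-1\le|G^j_\tau|\bar p_\tau<a\}\in\Gg_\tau,\qquad
\zeta=\ind_{F_a}\ind_{[\tau,T]}\,\ell G^j .
\end{equation}
Then $\av{|\zeta|}\le a$. Since $G^j_s=G_s(t)G^j_t$ for $\rho_j\le t\le s$, uniqueness of optional projections gives $|G^j|\bar p=q^{|\zeta|}$ and $G^jp=q^\zeta$ on $[\tau,\sigma_j)$, on the event $F_a$. Thus $\bar p$ is finite there, and
\begin{equation}\label{eq:pq}
p\ind_{[\tau,\sigma_j)}=\gamma^jq^\zeta\ind_{[\tau,T]}\qquad\text{on }F_a .
\end{equation}
The events $F_a$ cover $\{\tau<\sigma_j\}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
i) The statement on $\bar p$ follows from Lemma \ref{lem:adjoint}, because $\tau_j^k\downarrow\rho_j$. The density $h^f$ exists by Lemma \ref{lem:ui} ii). For $\beta\in\Bb'$, the same lemma gives $\beta\cdot h^f\in L_1(m)$ and $\av{c\cdot\beta}=\int\beta\cdot h^f\,dm$.

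Fix $\beta\in\Bb'$ and $k,j,a$, and let $\tau$, $F_a$, $\zeta$ be as in \eqref{eq:zeta}. Put
\[
D_{j,a}=\{(\omega,t):\omega\in F_a,\ \tau<t\le\sigma_j\}\in\Pp,\qquad
S=\ind_{F_a}\ind_{(\tau,T]}\bullet S^j .
\]
Then
\begin{equation}\label{eq:zS}
\zeta S=\ind_{F_a}\ind_{[\rho_j,\sigma_j)}\,(\ell Y^\beta-W^k),
\end{equation}
and $[S]\le[S^j]$. By Lemma \ref{lem:ui}, the pair $(\zeta,S)$ satisfies the hypotheses of Theorem \ref{thm:dual}. By \eqref{eq:rules}, \eqref{eq:H} and \eqref{eq:pq},
\begin{equation}\label{eq:ident}
q^\zeta\diamond S=\ind_{D_{j,a}}\beta\bullet(H^k-\Xi).
\end{equation}
So the right side is special. The process $H^k-\ind_{E_k}\bullet\Xi$ is carried by the disjoint sets $D_{j,a}\subseteq E_k$. Take $\beta=re_1,\dots,re_n$ and intersect these sets with $\{r>1/i\}$. It follows that $H^k$ has a drift rate. The drift rates are consistent in $k$, so $h$ exists.

ii) Suppose first that $\beta\in\Bb'$ and $\beta\cdot h\in L_1(m)$. Then $\beta\cdot(h^Z-h^\Xi)\in L_1(m)$. So the compensator of \eqref{eq:ident} has integrable variation, and Theorem \ref{thm:dual} gives
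\[
\av{\zeta S}=\int_{D_{j,a}}\beta\cdot(h^Z-h^\Xi)\,dm .
\]
Sum over $j$ and $a$. By \eqref{eq:zS} the sum on the left converges absolutely, and
\[
\av{\ell Y^\beta-W^k}=\int_{E_k}\beta\cdot(h^Z-h^\Xi)\,dm .
\]
Let $k\to\infty$ and use Lemmas \ref{lem:ui} iii) and \ref{lem:adjoint} i). We obtain $\av{\ell Y^\beta}=\int\beta\cdot h^Z\,dm$, and therefore
\begin{equation}\label{eq:grad}
\av{L^\beta}=\int\beta\cdot h\,dm .
\end{equation}

Now let $\beta\in\Bb$ vanish outside $\Gamma$, and put $\Gamma_i=\{\E_m[\,|h|\mid\Pp^\FF]\le i\}$. For bounded $\FF$-predictable $\alpha$, formula \eqref{eq:grad} applies to $\alpha\ind_{\Gamma_i}\beta$ and gives
\[
\av{L^{\alpha\ind_{\Gamma_i}\beta}}=\int_{\Gamma_i}\alpha\,\beta\cdot h^\FF\,dm .
\]
With $\alpha=\sgn(\beta\cdot h^\FF)$, Lemma \ref{lem:ui} i) shows that $\beta\cdot h^\FF\in L_1(m)$. With $\alpha=1$ and $i\to\infty$, it gives the formula for $J'(\beta)$.

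iii) In case (T), apply ii) to $\beta=r\,\sgn(e_i\cdot h^\FF)\,e_i$. In case (O), apply it to
\[
\beta=r\,(v-\hat u)\,\ind_{\{h^\FF\cdot(v-\hat u)>0\}}
\]
for $v$ in a countable dense subset of $\UU$. If $m(\Gamma^c)=0$, then $L^{\ind_{\Gamma^c}\beta}=0$ in $\LL$, because $m$ is a clock. So ii) holds for all $\beta\in\Bb$, and the converses follow. If $\FF=\GG$, then $\E_m[\,|h|\mid\Pp^\FF]=|h|<\infty$.
\end{proof}

\begin{remark}
Assumption \ref{ass:A} cannot be reduced to differentiability of $J$. Let $X_t=\int_0^tu_s\,ds$ with deterministic controls, $f=0$ and $g(x)=\chi(x/\varepsilon)$. Here $\varepsilon$ is uniform on $(0,1)$, and $\chi$ is smooth, odd and supported in $\{1\le|x|\le2\}$, with $C=\int_1^2\chi(y)y^{-2}dy\ne0$. Then $\E[g(x)]=Cx$ for $|x|\le1$. At $\hat u=0$ we have $h=0$, but $J'(\beta)=C\int_0^T\beta_t\,dt$.
\end{remark}

\begin{remark}
In \cite{Sjursen} the adjoint is written as $K_t+\int_t^TF_sG_s(t)\,ds$, where
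\[
K_t=g'(\hat X_T)+\int_t^Tf_x\,ds,\qquad F=Kb_x+\int_\Zz(\Dd K)\,\phi_x\,\lambda(dz).
\]
This is obtained from \eqref{eq:p} by inserting the equation for $G$ and applying the $L_2$ duality formula. It does not remain correct outside $L_2$.

To see this, let $R$ be a three dimensional Bessel process with $R_0=1$, driven by a Brownian motion $B$. Consider
\[
dX=u\,dt-R^{-1}X\,dB,\qquad f=0,\qquad g(x)=x,\qquad \UU=(-1,1).
\]
Then $G_s(t)=R_t/R_s$ is a strict local martingale, $X_T=X_0/R_T+\int_0^Tu_tR_t/R_T\,dt$, and Assumption \ref{ass:A} holds. We have $K=1$ and $F=0$, so the formula above gives the value $1$. The gradient of $J$ is instead
\[
p_t=\E[R_t/R_T\mid\Gg_t]=2\Phi\big(R_t/\sqrt{T-t}\big)-1<1,\qquad t<T,
\]
where $\Phi$ is the standard normal distribution function.
\end{remark}

\section{A remark on the dimension of the state}\label{sec:vector}

Now let $X$ take values in $\RR^d$. Then $M$ is a $d\times d$ and $Z$ a $d\times n$ matrix, $\ell$ and $p$ are row vectors, and \eqref{eq:Y} reads $dY^\beta=dM\,Y^\beta_-+dZ\,\beta$.

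In this section $\sigma_0=0$, and $\sigma_1,\sigma_2,\dots$ are the successive times at which $I+\Delta M$ is singular. There are finitely many on each path. Let $G^j$ vanish before $\sigma_j$, equal $I$ at $\sigma_j$, and solve $dG^j=dM\,G^j_-$ afterwards. It is invertible on $[\sigma_j,\sigma_{j+1})$, and $\gamma^j=\ind_{[\sigma_j,\sigma_{j+1})}(G^j)^{-1}$ is a semi-martingale \cite{Karandikar}. Put
\[
G_s(t)=G^j_s\gamma^j_t\qquad\text{for }\sigma_j\le t<\sigma_{j+1},\ s\ge t,
\]
and define $\bar p$ and $p$ by \eqref{eq:p}. When $p$ is a semi-martingale, $h^Z$ denotes the drift rate of $p\diamond Z$ and $h=h^f+h^Z$.

Formula \eqref{eq:voc} holds with $S^j=\gamma^j\diamond\int dZ\,\beta$, by the same computation. Hence Lemma \ref{lem:ui} i) holds with the same proof. We also retain $c\cdot\beta\in\LL$. Indeed, if $I_i$ is the grid interval containing $s$, then $\Sigma_k(s)\ge|L_s^{\ind_{I_i}\beta}|$, and the right side tends to $|c_s\cdot\beta_s|$ for a.e.\ $s$.

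\begin{theorem}\label{thm:vector}
Let $d\ge1$ and let Assumption \ref{ass:A} hold.
\begin{enumerate}
\item Suppose that $\bar p<\infty$, and that $L^{\alpha\beta}\in\LL$ for all $\beta\in\Bb$ and all bounded $\GG$-predictable scalars $\alpha$. (The latter is automatic if $\FF=\GG$.) Then $p$ is a semi-martingale, $h$ exists, $r|h|\in L_1(m)$, and parts \textup{ii)} and \textup{iii)} of Theorem \ref{thm:main} hold with $m(\Gamma^c)=0$.
\item Suppose instead only that $\int_0^T|f_x|\,dt<\infty$ a.s. There are random variables $0<w_i\uparrow1$ such that the rewards $w_if$, $w_ig$ satisfy the two additional conditions in \textup{i)}. Let $h^{(i)}$ be the corresponding derivatives of the Hamiltonian. Then $r\,\E_m[h^{(i)}\mid\Pp^\FF]$ converges in $L_1(m)$ to a limit $rh^\infty$, and
\[
J'(\beta)=\int\beta\cdot h^\infty\,dm\qquad\text{for all }\beta\in\Bb .
\]
In particular, in case \textup{(T)}, $\hat u$ is a critical point if and only if $h^\infty=0$ $m$-a.e.
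\end{enumerate}
\end{theorem}

\begin{proof}
i) Put
\[
F_a=\{\sigma_j\le T,\ a-1\le\bar p_{\sigma_j}<a\},\qquad \zeta=\ind_{F_a}\ell G^j\in\LL .
\]
On $F_a$ we have $pG^j=q^\zeta$ from $\sigma_j$ on. So $p=q^\zeta\gamma^j$ on $[\sigma_j,\sigma_{j+1})$, and $p$ is a semi-martingale. In the same way the optional projection of $\ell$ is $\tilde\ell=\tilde\zeta\gamma^j$ there, and it has integrable paths. Define
\[
N=p-p_0+p\diamond M+\int_0^\cdot\tilde\ell_s\,ds .
\]
On $F_a$ and after $\sigma_j$, \eqref{eq:rules} gives $dN\,G^j_-=dq^\zeta+\tilde\zeta\,dt$. Multiplying by the locally bounded process $\gamma^j_-$, we see that $\ind_{F_a}\ind_{(\sigma_j,\sigma_{j+1}]}\bullet N$ is a local martingale. Since $F_a\in\Gg_{\sigma_j}$, it follows that $N$ is a local martingale.

Let $\beta\in\Bb'$, let $\alpha$ be bounded and $\GG$-predictable, and write $Y=Y^{\alpha\beta}$. By \eqref{eq:rules},
\[
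\Pi:=pY+\int_0^\cdot\tilde\ell_sY_s\,ds=Y_-\bullet N+\alpha\beta\bullet(p\diamond Z).
\]
For every stopping time $\tau\le T$,
\[
p_\tau Y_\tau=\E\Big[\int_{[\tau,T]}\ell_s\,Y_s^{\ind_{(0,\tau]}\alpha\beta}\,\pi(ds)\,\Big|\,\Gg_\tau\Big].
\]
By Lemma \ref{lem:ui} i), applied with $\GG$ in place of $\FF$, these variables are uniformly integrable. So $\Pi$ is of class (D), and $\beta\bullet(p\diamond Z)$ is special. Thus $h^Z$ exists. As in \eqref{eq:local},
\[
\av{\ell Y^{\alpha\beta}}=\int\alpha\,\beta\cdot h^Z\,dm
\]
whenever the integrand on the right is in $L_1(m)$. The left side is bounded for $|\alpha|\le1$. Taking $\alpha=\sgn(\beta\cdot h^Z)\ind_{\{|h^Z|\le i\}}$ shows that $\beta\cdot h^Z\in L_1(m)$. Taking $\alpha=1$ then gives \eqref{eq:grad} for all $\beta\in\Bb'$. The remaining claims follow as in Theorem \ref{thm:main}.

ii) Let $S=\sum_j\gamma^j\diamond Z$. By Dellacherie's theorem \cite[VII.58]{DM}, there is a probability $\PP'\sim\PP$ with bounded density under which $S\in\mathcal H^1$. Put
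\[
\Theta=\int|\ell_s|\sum_j|G^j_s|\,\pi(ds)<\infty,\qquad
w_i=\min\Big\{1,\ \frac{i}{1+\Theta}\,\frac{d\PP'}{d\PP}\Big\}.
\]
Since $w_i\Theta$ is bounded, the process $\bar p$ for the rewards $w_if$, $w_ig$ is finite. For bounded $\GG$-predictable $\beta$, formula \eqref{eq:voc} gives
\[
|Y^\beta_s|\le2\sum_j|G^j_s|\,\Big(\int dS\,\beta\Big)^*_T .
\]
Hence $\av{w_i|\ell Y^\beta|}\le2i\,\E_{\PP'}\big[(\int dS\,\beta)^*_T\big]<\infty$. Together with $c\cdot\beta\in\LL$ for $\beta\in\Bb$, this verifies the two conditions.

The proof of \eqref{eq:grad} in i) used only integrability. So, for $\beta\in\Bb'$ and bounded $\FF$-predictable $\alpha$,
\[
\av{w_iL^{\alpha\beta}}=\int\alpha\,\beta\cdot\E_m[h^{(i)}\mid\Pp^\FF]\,dm .
\]
By uniform integrability, the left side tends to $\av{L^{\alpha\beta}}$ uniformly in $|\alpha|\le1$. Thus $\beta\cdot\E_m[h^{(i)}\mid\Pp^\FF]$ is a Cauchy sequence in $L_1(m)$. The choices $\beta=re_1,\dots,re_n$ define $h^\infty$, and the formula follows.
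\end{proof}

The limit $h^\infty$ is determined by $J$. For $d=1$, Theorem \ref{thm:main} shows that it equals $h^\FF$ on $\Gamma$. The next example shows that this fails for $d=2$. It is a variant of the suicide strategy of \cite{HP}, in which the bets are placed on random time scales.

\begin{example}\label{ex:two}
Let $T=1$. A \emph{round} of level $l\ge0$ is played on an interval $I$ as follows. At the start of $I$, an integer $k$ is drawn uniformly from $\{0,\dots,4^l-1\}$, and $I$ is cut into $2^k$ equal \emph{slots}. Each slot $O$ has a first half $O^-$ and a second half $O^+$. At its midpoint a lottery is held, which is won with probability $2^{-k-1}$. A win starts a round of level $l+1$ on $O^+$. All draws use fresh independent randomness.

We begin with one round of level $0$ on $(0,1]$. Each round starts on average half a round, so the expected number of rounds of level $l$ is $2^{-l}$. In particular there are a.s.\ finitely many slots. Let $\GG$ be generated by the draws and let $\FF$ be trivial.

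The first halves of all the slots are disjoint. Let $a_t=2^{l-k}/|O^-|$ on each $O^-$, and $a_t=0$ elsewhere. Let $N$ count the lotteries. Let $R$ be the pure jump process that jumps by $2^{k+1}\ind_{\{\text{win}\}}-1$ at each lottery. Consider
\[
dX^{(1)}_t=a_tu_t\,dt-X^{(1)}_{t-}\,dN_t,\qquad dX^{(2)}_t=X^{(1)}_{t-}\,dR_t,\qquad X_0=0,
\]
with $\UU=(-1,1)$, $f=0$, $g(x)=x^{(2)}$ and $\hat u=0$.

\emph{Assumption \ref{ass:A} holds.} Let $\beta$ be bounded and deterministic, and write $\bar\beta(I)$ for its mean over $I$. Under the control $\beta$, the lottery in the slot $O$ adds
\[
\big(2^{l+1}\ind_{\{\text{win}\}}-2^{l-k}\big)\,\bar\beta(O^-)
\]
to $X^{(2)}$. Put $\delta_O=\frac12(\bar\beta(O^-)-\bar\beta(O^+))$. Add and subtract $2^l\bar\beta(I)$ for each round, and recall that every round but the first is played on the second half of a winning slot. This gives
\begin{equation}\label{eq:lottery}
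X^{(2)}_1=-\bar\beta((0,1])+\sum_{\text{rounds}}2^l\Big(4\sum_{O\text{ won}}\delta_O-2^{-k}\sum_O\delta_O\Big).
\end{equation}
Given $I$ and $k$, the mean absolute value of the bracket is at most $3\cdot2^{-k}\sum_O|\delta_O|$. Bessel's inequality for the Haar system on $I$ gives
\[
\sum_{k\ge0}2^{-k}\sum_O\delta_O^2\le\|\beta\|_\infty^2 .
\]
We average over the $4^l$ values of $k$ and use the Cauchy--Schwarz inequality. Given $I$, the mean absolute value of the bracket is then at most $3\cdot2^{-l}\|\beta\|_\infty$. Therefore
\[
\E|X^{(2)}_1|\le\Big(1+\sum_{l\ge0}2^{-l}\cdot2^l\cdot3\cdot2^{-l}\Big)\|\beta\|_\infty=7\|\beta\|_\infty .
\]
Since the problem is linear, Assumption \ref{ass:A} follows.

\emph{Condition \eqref{eq:old} is not sufficient.} We have $\ell_1G_1(t)=(\xi_t,1)$, where $\xi_t$ is the first jump of $R$ after $t$, or zero if there is none. At any stopping time, the date and the odds of the next lottery are known. So $\xi$ has conditional mean zero, and its conditional absolute mean is at most $2$. Hence $\bar p\le3$ and $p=(0,1)$. Since $Z=(\int a\,dt,0)^\top$, we get $p\diamond Z=0$ and $h=0$. But \eqref{eq:lottery} gives $J(y)=-y$ for constant controls $y$, so $\hat u$ is not a critical point.

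\emph{Condition \eqref{eq:old} is not necessary.} By Lemma \ref{lem:ui} i), $J(u)=\int_0^1\psi_tu_t\,dt$ for a deterministic integrable function $\psi$, and $\int_0^1\psi_t\,dt=-1$. Replace $f$ by $f_t(u)=-\psi_tu-u^2$. Then $J(u)=-\int_0^1u_t^2\,dt$, so $\hat u=0$ is the unique optimal control. However, with $m=dt\times d\PP$ we have $h^\FF=-\psi$, which is not zero.
\end{example}

\section{Application to default risk}\label{sec:default}

Let $V$ be an arbitrary $\RR^n$-valued semi-martingale describing the cumulative returns of $n$ assets. An asset that becomes worthless at a default time has a return that jumps by $-1$ there and is constant afterwards. The default times may be any stopping times. In particular they need not have intensities.

The control $u$ is the vector of amounts invested, and the wealth is $X^u=X_0+u\bullet V$. We maximize $J(u)=\E[g(X^u_T)]$ over $\FF$-predictable $u$ with values in a compact convex set $\UU$ with non-empty interior. The utility $g$ may be random. It is concave and continuously differentiable on an open interval. Here $M=0$, $Z=V$ and $p_t=\E[g'(\hat X_T)\mid\Gg_t]$.

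\begin{corollary}\label{cor}
Suppose that $g(X^u_T)$ is defined and integrable for every $\FF$-predictable $u$ with values in some bounded open set containing $\UU$. If $\hat u$ is optimal, then
\[
h^\FF\cdot(v-\hat u)\le0\quad\text{for all }v\in\UU,\qquad m\text{-a.e.\ on }\Gamma .
\]
Conversely, if $m(\Gamma^c)=0$ and this condition holds, then $\hat u$ is optimal.
\end{corollary}

\begin{proof}
We are in case (O). Let $\beta\in\Bb$. By compactness, $\hat u-\delta\beta$ takes values in the given open set for some constant $\delta>0$. By concavity, for $0<y\le1$ the quotient
\[
\frac{g(\hat X_T+y(\beta\bullet V)_T)-g(\hat X_T)}{y}
\]
lies between its values at $y=1$ and $y=-\delta$. Both are integrable, so dominated convergence gives Assumption \ref{ass:A}. As $J$ is concave, $\hat u$ is optimal if and only if $J'(\beta)\le0$ for all $\beta\in\Bb$. Now apply Theorem \ref{thm:main} iii).
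\end{proof}

Corollary \ref{cor} includes the returns driven by doubly stochastic Poisson processes in \cite{Sjursen}, and it needs no second moments of $g(X_T)$, $g'(X_T)$ or the returns. It also covers defaults that occur with positive probability on a scheduled date $t_0$. In that case $m$ charges $\Omega\times\{t_0\}$, and the condition at that date is
\[
\E\big[g'(\hat X_T)\,\Delta V_{t_0}\mid\Ff_{t_0-}\big]\cdot(v-\hat u_{t_0})\le0,\qquad v\in\UU .
\]

\end{document}
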